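\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\CC}{\mathcal{C}}
\newcommand{\CL}{\mathcal{L}}
\newcommand{\CU}{\mathcal{U}}
\newcommand{\lps}{\leq_{\mathcal{PS}}}
\newcommand{\lpss}{<_{\mathcal{PS}}}

\title{Which Scoring Rules Can Be Made Less Manipulable?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the order of Pathak and S\"onmez, one voting rule lies below another if it is manipulable only at profiles where the other is. Teplova and Ianovski found that, with more than two voters, this order makes no comparisons within the $k$-approval family or within the truncated Borda family. We compare a scoring rule with arbitrary voting rules. Fix $m\geq3$ candidates and a scoring rule $g$ with lexicographic tie-breaking, and let the number $n$ of voters be large. We construct a rule $g^*$ below $g$ by letting a supermajority override the winner of $g$, and show that it is asymptotically the best possible. Any rule below $g$ that elects a clear winner of $g$ whenever all but at most $100m$ voters rank that winner first is manipulable at all but an $O(1/n)$ fraction of the voting situations where $g^*$ is. If the gap between the first two scores is smaller than every other gap, $g^*$ removes a constant fraction of the manipulable situations of $g$. Otherwise $g^*=g$. In the second case, antiplurality aside, we obtain a relative Gibbard--Satterthwaite theorem: a unanimous rule below $g$ agrees with $g$, or with a dictatorship, on all but an $O(1/n)$ fraction of voting situations. This applies to plurality and to Borda.
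\end{abstract}

\section{Introduction}

With three or more possible winners, every voting rule other than a dictatorship sometimes rewards a voter for lying \citep{Gibbard1973,Satterthwaite1975}. A designer must therefore choose among manipulable rules, and would like to know whether the rule in use can be replaced by one that is less so.

Most answers attach a number to each rule. One can count the manipulable profiles, or weigh them by a distribution \citep{Nitzan1985,Kelly1993,Durand2026}. The verdict then depends on the distribution, and the minimisers can be unattractive: among anonymous, onto, tops-only rules, the count is minimised by unanimity with a status quo \citep{Maus2007}. \citet{Berker2026} avoid distributions by asking how many truthful votes a lie can be worth, and show that no anonymous, onto rule has a better bound than Borda over all electorate sizes. A better number, however, does not stop a reform from creating opportunities to manipulate at profiles that had none.

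The order of \citet{Pathak2013}, introduced to evaluate reforms of school admissions, excludes this by definition. A mechanism lies below another if its manipulable profiles form a subset of the other's. \citet{Arribillaga2016,Arribillaga2017} used a variant, based on individual preferences, to compare median voter schemes and voting by committees. \citet{Teplova2022} brought the original order to scoring rules. They showed that no two $k$-approval rules are comparable, and that the same holds for truncated Borda rules once there are more than two voters. They concluded that the order says little about these rules.

These results compare a rule only with its close relatives, so the designer's question remains. Among all voting rules, is there any sensible one below plurality, or Borda, or another scoring rule? Two earlier theorems suggest opposite answers. \citet{Campbell2003} showed that, for an odd number of voters, an onto rule that is strategy-proof on the profiles with a Condorcet winner must be a dictatorship or elect that winner. The set on which a rule resists manipulation can thus determine the rule. On the other hand, for manipulation by coalitions, many rules are weakly improved, profile by profile, by electing the Condorcet winner whenever there is one \citep{Durand2016,GreenArmytage2016}. We show that for individual manipulation of scoring rules both rigidity and improvement occur, and that the score vector tells us which.

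\subsection{Our contribution}

Fix $m\geq3$ and a scoring rule $g$ with lexicographic tie-breaking, and let $n$ be large. Dictatorships lie below every rule, so some condition on the competitors of $g$ is needed. We ask that they \emph{respect consensus}: a clear winner of $g$ who is ranked first by all but at most $100m$ voters must be elected. We do not assume anonymity, neutrality or monotonicity. Fractions below refer to voting situations, that is, profiles up to renaming the voters.

We associate with $g$ a quota $q\geq1-1/m$, and let $g^*$ be the rule that replaces the winner of $g$ by any candidate whom more than $qn+4m$ voters prefer. This rule lies below $g$. If the first gap in the score vector is smaller than every other, then $g^*$ removes a constant fraction of the manipulable situations, and a strict chain of $\Theta(n)$ rules lies between $g^*$ and $g$. Otherwise $g^*=g$ (Theorem~\ref{thm:improve}). For antiplurality with three candidates, the fraction removed tends to one third.

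The main result is the converse. At profiles with a clear winner, a rule below $g$ that respects consensus can depart from $g$ only through an override by more than $qn-140m^2$ voters (Theorem~\ref{thm:classify}). Such a rule is manipulable at all but an $O(1/n)$ fraction of the situations where $g^*$ is (Theorem~\ref{thm:least}). In this asymptotic sense plurality, Borda, the truncated Borda rules and, for $m\geq4$, all $k$-approval rules are minimal among the rules that respect consensus. Finally, if $g^*=g$ and $g$ is not antiplurality, then every unanimous rule below $g$ agrees with $g$ or with a dictatorship on all but an $O(1/n)$ fraction of situations (Theorem~\ref{thm:gs}).

The override is a supermajority version of the Condorcet modification mentioned above. The threshold $1-1/m$ is familiar from the study of Borda and qualified majorities \citep{Baharad2003}. Our proof of the converse uses option sets \citep{Barbera1990} and applies the Gibbard--Satterthwaite theorem to two voters at a time, as in \citet{Isaksson2012}.

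\section{Preliminaries}

There are $n$ voters and a set $\CC$ of $m\geq3$ candidates. A ballot is a linear order on $\CC$, written from best to worst. Dots stand for the remaining candidates, if any, in an arbitrary order. Let $\CL$ be the set of ballots. A profile is an element $P\in\CL^n$, and a voting rule is a map $f:\CL^n\to\CC$. We write $S_{ba}(P)$ for the set of voters who prefer $b$ to $a$, and $N_{ba}(P)$ for their number.

\begin{definition}[\citealp{Pathak2013}]
A \emph{manipulation} of $f$ is a pair of profiles $(P,P')$, differing only in the ballot of one voter $i$, such that $P_i$ ranks $f(P')$ above $f(P)$. The set of profiles $P$ at which a manipulation starts is $M(f)$. We write $f\lps g$, and say that $f$ lies \emph{below} $g$, if $M(f)\subseteq M(g)$. We write $f\lpss g$ if the inclusion is strict.
\end{definition}

Throughout, $g$ is the scoring rule with scores $1=s_1\geq\dots\geq s_m=0$. A candidate receives $s_j$ points for each ballot that ranks it $j$th, the highest total wins, and ties are broken by a fixed order of the candidates. Every non-constant, non-increasing score vector can be normalised in this way.

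\begin{definition}
The \emph{gaps} of $g$ are the numbers $s_j-s_{j+1}$. The smallest is denoted $\delta$, so $\delta\leq1/2$. We say that $g$ has a \emph{narrow top} if
\[
s_1-s_2<s_j-s_{j+1}\qquad\text{for all }2\leq j\leq m-1.
\]
\end{definition}

Every strictly concave score vector has a narrow top. Plurality, Borda and the truncated Borda rules do not. The only $k$-approval rule that does is antiplurality, $(1,\dots,1,0)$, in the case $m=3$.

Let $\sigma_a(P)$ be the score of $a$. The \emph{lead} of $a$ is $\sigma_a(P)-\max_{b\neq a}\sigma_b(P)$, and $W_a(k)$ is the set of profiles at which this lead is at least $k$. Changing one ballot changes a lead by at most 2. We fix two constants, which we have not tried to optimise:
\[
L=10m,\qquad K=140m^2.
\]

\begin{definition}
If $P\in W_a(L)$, then $a$ is the \emph{clear winner} at $P$. A rule \emph{respects consensus} if it elects the clear winner whenever all but at most $100m$ voters rank that candidate first. A rule is \emph{unanimous} if it elects any candidate whom all voters rank first.
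\end{definition}

A \emph{voting situation} records how many voters cast each ballot. There are $\Theta(n^{D-1})$ situations, where $D=m!$. We say that a property holds at a situation if it holds at every profile giving rise to it. In asymptotic statements $m$ and the score vector are fixed, and $n$ grows. The functions $\sigma_a$ and $N_{ba}$ extend linearly to probability distributions on $\CL$.

Call a profile \emph{safe} if the winner of $g$ would still win, tie-breaking included, after losing $1-\delta$ points.

\begin{lemma}\label{lem:safe}
A safe profile is not in $M(g)$.
\end{lemma}
\begin{proof}
Let $a$ be the winner. A voter who prefers $b$ to $a$ contributes at least $\delta$ to $\sigma_b-\sigma_a$, and cannot contribute more than 1. So $a$ beats $b$ whatever this voter does.
\end{proof}

\section{The Override Family}

In this section we construct rules below $g$. Theorem~\ref{thm:improve} shows that, for large $n$, the construction gives a strict improvement exactly when $g$ has a narrow top.

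Take distinct candidates $a,b,c$, and let $x$ range over distributions on $\CL$. Define
\begin{align*}
\bar q&=\max\{N_{ba}(x): a\text{ has a highest score at }x\},\\
q&=\max\{N_{ba}(x): a\text{ and }c\text{ both have a highest score at }x\}.
\end{align*}
Both are values of linear programs, and neither depends on the names of the candidates. The $m$ cyclic shifts of a ballot $b\,a\cdots$ give all candidates the same score, and all but one of them rank $b$ above $a$. Hence
\[
2/3\leq1-1/m\leq q\leq\bar q\leq1.
\]

\begin{lemma}\label{lem:quota}
If $g$ has a narrow top, then $q<\bar q=1/(1+\delta)$. Otherwise $q=\bar q$.
\end{lemma}
\begin{proof}
If $a$ has a highest score at $x$, then
\begin{equation}\label{eq:bound}
0\leq\sigma_a(x)-\sigma_b(x)\leq(1-N_{ba}(x))-\delta N_{ba}(x).
\end{equation}
Thus $\bar q\leq1/(1+\delta)$.

Case one: $g$ has a narrow top. Then $s_1-s_2=\delta$ and $s_2>s_3$. Consider the distribution
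\begin{equation}\label{eq:extreme}
\begin{array}{|c|c|}
\hline
\text{weight }1/(1+\delta)& b\,a\cdots\\
\hline
\text{weight }\delta/(1+\delta)& a\cdots b\\
\hline
\end{array}
\end{equation}
Here $a$ and $b$ are tied and all others are strictly behind, so $\bar q=1/(1+\delta)$.

Now let $x$ be any distribution attaining $\bar q$, so that equality holds in \eqref{eq:bound}. A ballot in its support that ranks $b$ above $a$ gives them scores differing by exactly $\delta$, and therefore begins $b\,a$. Every other ballot in the support gives $a$ a full point. So $c$ gets no more than $a$ from any ballot, and strictly less from ballots of the first kind. Thus $c$ does not have a highest score at $x$, and $q<\bar q$.

Case two: $s_j-s_{j+1}=\delta$ for some $j\geq2$. Let $y$ put weight $1/(1+\delta)$ on a ballot with $c$ first, $b$ in position $j$ and $a$ in position $j+1$, and the remaining weight on a ballot $a\cdots b$. Then $N_{ba}(y)\geq\bar q$ and
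\[
\sigma_a(y)=\sigma_b(y)=s_j/(1+\delta)\leq\sigma_c(y).
\]
Let $x$ attain $\bar q$. Along the segment from $x$ to $y$ we have $N_{ba}\geq\bar q$ and $\sigma_a\geq\sigma_b$. The continuous function $\sigma_a-\max_{e\neq a,b}\sigma_e$ is non-negative at $x$ and non-positive at $y$. Where it vanishes, $a$ shares the highest score with a candidate other than $b$. Hence $q\geq\bar q$.
\end{proof}

\begin{lemma}\label{lem:local}
Let $a,b,c$ be distinct.
\begin{enumerate}
\item[(i)] If $a$ and $c$ are both within 2 points of the highest score at $P$, then $N_{ba}(P)\leq qn+4m$.
\item[(ii)] If $a$ has a highest score at $P$, then $\min\{N_{ba}(P),N_{ca}(P)\}\leq qn$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Spreading an additional weight $w$ evenly over the ballots that rank $a$ first raises all other scores equally, and raises the score of $a$ by at least $w/(m-1)$ more. The same holds for $c$. By adding a total weight of at most $4m$ we can therefore make $a$ and $c$ share the highest score. Hence $N_{ba}(P)\leq q(n+4m)\leq qn+4m$.

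(ii) Move from the distribution of ballots in $P$ along a segment to the point mass on a ballot $b\,c\cdots a$. Neither $N_{ba}$ nor $N_{ca}$ decreases. At some point the lead of $a$ is zero, so $a$ shares the highest score with some $e\neq a$. One of $b,c$ differs from $e$, and the share preferring that candidate to $a$ is at most $q$.
\end{proof}

\begin{definition}
For each ordered pair of distinct candidates $b,a$, let $\CU_{ba}$ be a possibly empty family of sets of voters, closed under supersets, whose members all have more than $qn+4m$ voters. Say that $b$ \emph{overrides} $a$ at $P$ if $g(P)=a$ and $S_{ba}(P)\in\CU_{ba}$. The \emph{override rule} $g^{\CU}$ elects the overriding candidate if there is one, and $g(P)$ otherwise.

For an integer $t>qn+4m$, let $g_t$ be the override rule in which each $\CU_{ba}$ consists of all sets of at least $t$ voters. Let $g^*=g_t$ for the least such $t$.
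\end{definition}

By Lemma~\ref{lem:local}(ii) at most one candidate overrides, so these rules are well defined. The rules $g_t$ are anonymous, and they respect consensus when $n\geq K$.

\begin{proposition}\label{prop:override}
The manipulations of $g^{\CU}$ are exactly the manipulations $(P,P')$ of $g$ with no override at $P$ or at $P'$. In particular, $g^{\CU}\lps g$.
\end{proposition}
\begin{proof}
It suffices to show that a manipulation $(P,P')$ of $g^{\CU}$ involves no override. Let $i$ be the manipulator, $a=g(P)$ and $a'=g(P')$.

Case one: $a=a'$. If there are overrides at both profiles, they are by different candidates, each of whom is preferred to $a$ by more than $qn$ voters at $P$. This contradicts Lemma~\ref{lem:local}(ii). Suppose the only override is by $b$ at $P'$. Then $P_i$ ranks $b$ above $a$, so $S_{ba}(P')\subseteq S_{ba}(P)$ and $b$ also overrides at $P$, a contradiction. Suppose the only override is by $b$ at $P$. Then $P_i$ ranks $a$ above $b$, so $S_{ba}(P)\subseteq S_{ba}(P')$ and $b$ also overrides at $P'$, again a contradiction.

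Case two: $a\neq a'$. At both profiles, $a$ and $a'$ are within 2 points of the highest score. By Lemma~\ref{lem:local}(i), only $a'$ can override at $P$ and only $a$ can override at $P'$. If just one of these occurs, the two outcomes coincide and there is no manipulation. They cannot both occur, since $N_{a'a}(P)+N_{aa'}(P')\leq n+1$ and $q\geq2/3$.
\end{proof}

To measure the improvement we count situations. We use the following elementary fact.
\begin{quote}
$(*)$ The number of integer points of $[0,n]^D$ at which $k$ fixed, linearly independent forms take values in given intervals of bounded length is $O(n^{D-k})$.
\end{quote}
Indeed, a suitable choice of $D-k$ coordinates leaves boundedly many possibilities for the others.

\begin{lemma}\label{lem:count}
The rule $g$ is manipulable at $O(n^{D-2})$ situations. If $x$ is a distribution of full support at which exactly two candidates have the highest score, and $\varepsilon>0$, then $g$ is manipulable at $\Omega(n^{D-2})$ situations within distance $\varepsilon n$ of $nx$.
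\end{lemma}
\begin{proof}
At a manipulable situation the number of ballots is $n$, and by Lemma~\ref{lem:safe} some two scores differ by at most 1. The first claim follows from $(*)$.

For the second, let $a$ and $c$ have the highest score at $x$, and write $d=\sigma_a-\sigma_c$. At situations close enough to $nx$, every ballot is cast $\Omega(n)$ times, and only $a$ and $c$ can win after one voter deviates. A voter who ranks these two next to each other, across a smallest gap, can move $d$ by $1-\delta$ in the direction that voter prefers. So $g$ is manipulable whenever $d$ lies in a certain half-open interval with endpoints $\pm(1-\delta)$. This interval has length at least 1.

Exchanging a ballot $a\,c\cdots b$ for a ballot $b\,c\cdots a$, or the reverse, changes $d$ by exactly 1. Fix these two ballots and take $\eta$ much smaller than $\varepsilon$. From each of the $\Omega(n^{D-1})$ situations within $\eta n$ of $nx$, we reach a manipulable situation by $O(\eta n)$ exchanges. Each situation is reached from at most $n+1$ others.
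\end{proof}

\begin{theorem}\label{thm:improve}
If $g$ does not have a narrow top, then $g^*=g$. If $g$ has a narrow top, then:
\begin{enumerate}
\item[(i)] $g_t\lpss g_{t+1}\lps g$ for each of the $\Theta(n)$ integers $t$ with $qn+4m<t<\bar qn$;
\item[(ii)] there is a $\gamma>0$ such that, for all large $n$, $g^*$ is not manipulable at a fraction at least $\gamma$ of the situations where $g$ is manipulable.
\end{enumerate}
\end{theorem}
\begin{proof}
Without a narrow top, at most $\bar qn=qn$ voters prefer any given candidate to the winner, so no override occurs. Assume from now on that $g$ has a narrow top.

(i) The weak comparisons follow from Proposition~\ref{prop:override}. For strictness, start from the profile
\[
\begin{array}{|c|c|}
\hline
t\text{ voters}& b\,a\cdots\\
\hline
n-t\text{ voters}& a\cdots b\\
\hline
\end{array}
\]
Since $t<n/(1+\delta)$ and $s_2>s_3$, the winner is $a$. Let the first $t$ voters switch to $b\cdots a$, one at a time. At the end $b$ has more points than $a$, so there is a first step $(P,P')$ at which $a$ ceases to win. Throughout, $N_{ba}=t$. By Lemma~\ref{lem:local}(i) the new winner is $b$, so $(P,P')$ is a manipulation of $g$.

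Under $g_{t+1}$ there is no override at $P$, by Lemma~\ref{lem:local}(ii), and none at $P'$, where a majority ranks $b$ first. Under $g_t$ there is an override at $P$. By Proposition~\ref{prop:override}, $P\in M(g_{t+1})\setminus M(g_t)$.

(ii) Mix the distribution \eqref{eq:extreme} with a little of the uniform distribution. This gives a distribution $x$ of full support, with $N_{ba}(x)>q$, at which exactly $a$ and $b$ have the highest score. Near $nx$, every manipulation of $g$ has winner $a$ at one end, and under $g^*$ candidate $b$ overrides there. Apply Proposition~\ref{prop:override} and Lemma~\ref{lem:count}.
\end{proof}

\begin{example}
Take antiplurality with $m=3$. If $a$ and $c$ share the highest score, at least a third of the voters rank $b$ last, so $q=2/3$. Thus $g^*$ is antiplurality with an override by just over two thirds of the voters.

At a manipulable situation the two leaders, say $a$ and $b$, are each ranked last by about $vn$ voters, where $v\leq1/3$. The number of such situations is asymptotically proportional to $v^2(1-2v)$. The share $N_{ba}/n$ is spread evenly over $[v,1-v]$, and the manipulation disappears when this share lies outside $[1/3,2/3]$. The fraction removed therefore tends to
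\[
\frac{\int_0^{1/3}2v^2(1/3-v)\,dv}{\int_0^{1/3}v^2(1-2v)\,dv}=\frac13.
\]
\end{example}

\section{The Rules Below a Scoring Rule}

We now fix an arbitrary rule $f\lps g$. Our aim is to show that if $f$ respects consensus, then it is essentially an override rule (Theorem~\ref{thm:classify}) and does essentially no better than $g^*$ (Theorem~\ref{thm:least}). By Lemma~\ref{lem:safe}, $f$ is not manipulable at safe profiles. We first describe $f$ on each set $W_a(L)$ separately, and then relate the descriptions.

To \emph{lift} $a$ in a ballot is to move it to the top, leaving the others in order. This never lowers the lead of $a$. The next observation is standard.

\begin{lemma}\label{lem:moves}
Let $P$ and $P'$ differ only in the ballot of voter $i$, and let $f(P)=b$.
\begin{enumerate}
\item[(i)] If $P\notin M(f)$ and $P_i$ ranks $b$ last, then $f(P')=b$.
\item[(ii)] If $P'\notin M(f)$, then $P'_i$ ranks $f(P')$ at least as high as $b$.
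\item[(iii)] Suppose $P,P'\notin M(f)$ and $P'_i$ is obtained by lifting $a$. If $f(P')\neq b$, then $f(P')=a$ and $P_i$ ranks $b$ above $a$.
\end{enumerate}
\end{lemma}
\begin{proof}
If (i) fails then $(P,P')$ is a manipulation, and if (ii) fails then $(P',P)$ is. In (iii), $P_i$ must rank $b$ above $f(P')$ and $P'_i$ must do the opposite. Lifting reverses comparisons only in favour of $a$.
\end{proof}

We also use the Steinitz lemma, in the form proved by \citet{Grinberg1980}: for any norm on $\mathbb{R}^m$, finitely many vectors of norm at most $r$ that sum to zero can be ordered so that every partial sum has norm at most $mr$.

\begin{lemma}\label{lem:path}
Let $P,P'\in W_a(k)$. The voters can be ordered so that, if they switch from $P_i$ to $P'_i$ one at a time, every intermediate profile lies in $W_a(k-4m)$.
\end{lemma}
\begin{proof}
Let $v_i\in\mathbb{R}^m$ be the change in the scores caused by voter $i$, and let $\bar v$ be the average change. Apply the Steinitz lemma to the vectors $v_i-\bar v$, which have maximum norm at most 2. Every intermediate vector of scores is then within $2m$, in each coordinate, of a convex combination of the scores at $P$ and at $P'$.
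\end{proof}

\begin{lemma}\label{lem:region}
Suppose $f$ elects $a$ at every profile of $W_a(L)$ where all voters rank $a$ first. Then one of the following holds.
\begin{enumerate}
\item[(D)] There are a voter $i$ and a set $O$ of at least three candidates such that $f$ elects the favourite of $i$ in $O$ throughout $W_a(L)$.
\item[(M)] If $P,P'\in W_a(L)$, $f(P)=b\neq a$ and $S_{ba}(P)\subseteq S_{ba}(P')$, then $f(P')=b$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $O_i(P)$ be the set of outcomes that voter $i$ can obtain when the other ballots are as in $P$. At a safe profile, $f(P)$ is the favourite of $i$ in $O_i(P)$.

Take $Q\in W_a(2m)$ and two voters $i,j$, and fix all the other ballots. Every resulting profile lies in $W_a(2)$ and is safe, so we obtain a strategy-proof rule $h$ for two voters. If its range has at least three elements, then by the Gibbard--Satterthwaite theorem one of the two voters always obtains their favourite element of the range. If its range is $\{a,b\}$, then $h$ depends only on how the two voters compare $a$ and $b$. Otherwise one of them could change the outcome without changing that comparison, and could manipulate in one direction or the other.

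Case one: for some $P\in W_a(6m)$ and some $i$, the set $O=O_i(P)$ has at least three elements.

Suppose $Q\in W_a(2m)$ and $O_i(Q)=O$. A change in the ballot of $i$ does not affect $O_i$. For $j\neq i$, the rule $h$ has at least three outcomes, and its dictator is $i$, because $i$ affects the outcome. Hence $O_i$ equals the range of $h$ whatever $j$ does. By Lemma~\ref{lem:path}, $O_i=O$ throughout $W_a(6m)$. This gives (D).

Case two: all option sets on $W_a(6m)$ have at most two elements.

Then the rule $h$ has at most two outcomes whenever $Q\in W_a(6m)$. Take $P,P'$ as in (M). Starting from $P$, lift $a$ in one ballot after another. The final outcome is $a$. By Lemma~\ref{lem:moves}(iii), along the way there are a profile $Q$ with $f(Q)=b$ and a voter $i\in S_{ba}(Q)$ whose lift changes the outcome to $a$. Thus $O_i(Q)=\{a,b\}$. Write $S=S_{ba}(Q)$, and note that $S\subseteq S_{ba}(P')$.

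Obtain $Q'$ from $P'$ by lifting $a$ for every voter outside $S$. Then $Q,Q'\in W_a(L)$ and $S_{ba}(Q')=S$. Lemma~\ref{lem:path} gives a path from $Q$ to $Q'$ in $W_a(6m)$, on which nobody changes their comparison of $a$ and $b$. Each step preserves $O_i=\{a,b\}$: when a voter $j\neq i$ moves, $h$ has range $\{a,b\}$ and depends only on these comparisons. So $O_i(Q')=\{a,b\}$, and since $i\in S$ we have $f(Q')=b$. By Lemma~\ref{lem:moves}(iii), $f(Q')$ is either $a$ or $f(P')$. Hence $f(P')=b$.
\end{proof}

Between $W_a(L)$ and $W_c(L)$ lies a band of profiles at which $f$ may be manipulable. The next lemma is the central step. It shows that the band is too thin for $f$ to stop electing a third candidate there.

\begin{lemma}\label{lem:cross}
Let $a,b,c$ be distinct. Fix the ballots of a set $T$ of at most $n-120m^2$ voters, and suppose that on these ballots alone both $a$ and $c$ are within $m$ points of the highest score. Then these ballots extend to profiles $P\in W_a(L)$ and $P'\in W_c(L)$ such that:
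\begin{enumerate}
\item[(i)] at most $41m$ voters outside $T$ prefer $b$ to $c$ at $P'$;
\item[(ii)] if $f(P)=b$, then $f(P')=b$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $d=\sigma_a-\sigma_c$. Choose $p\in\{2L,2L+1\}$ so that $n-|T|-2L-p$ is even, and call $2L+p$ of the voters outside $T$ \emph{active}. The others outside $T$ form at least $6L(m-2)$ pairs. Each pair casts $a\,c\cdots e$ and $c\,a\cdots e$, where $e$ runs cyclically through the candidates other than $a$ and $c$. These ballots will not change. Since there are at most $4L+1\leq41m$ active voters, (i) holds.

A pair gives $1+s_2$ points to each of $a$ and $c$, no more to anyone else, and nothing to $e$. So whatever the active voters do, every other candidate trails both $a$ and $c$ by at least
\[
6L-(4L+1)-m\geq L.
\]
Such a profile is therefore safe unless $d\in I$, where $I=[-1,1)$ if $a$ wins ties against $c$, and $I=(-1,1]$ otherwise.

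The active voters use four ballots:
\[
\begin{array}{|c|c|c|}
\hline
\text{type}&\text{ballot}&\text{contribution to }d\\
\hline
U& a\,c\cdots b& 1-s_2\\
\hline
V& b\,c\cdots a& -s_2\\
\hline
X& a\cdots c& 1\\
\hline
Y& c\cdots a& -1\\
\hline
\end{array}
\]
At $P$, let $2L$ of them cast $U$. Together with $T$ they contribute between $-m$ and $2L+m$ to $d$. Divide the other $p$ between $X$ and $Y$ so that $L\leq d(P)<L+2$. The contribution required of them is an integer with the parity of $p$ in $[-L-m,L+m+2)$. This lies strictly between $-p$ and $p$, so the division is possible and at least one voter casts $X$. We have $P\in W_a(L)$.

Now proceed in four stages, changing one ballot at a time.
\begin{enumerate}
\item Switch voters from $U$ to $V$ for as long as this leaves $d$ above $I$. Each switch lowers $d$ by 1, so there are at most $L$ of them. We stop at a value $d_0$ above $I$ with $d_0-1\in I$.
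\item Switch one voter from $U$ to $Y$. This lowers $d$ by $2-s_2$.
\item Switch one voter from $X$ to $V$. This lowers $d$ by $1+s_2$, to $d_0-3$. Since $I$ is half-open of length 2, this value is below $I$.
\item Switch all remaining voters of type $U$ to $V$.
\end{enumerate}
Call the result $P'$. In total $d$ has fallen by $(2L-1)+3$, so $P'\in W_c(L)$.

Suppose $f(P)=b$. Every switch in stages 1, 2 and 4 starts at a safe profile and is made by a voter who ranks $b$ last. It preserves the outcome by Lemma~\ref{lem:moves}(i). The switch in stage 3 ends at a safe profile, with a ballot that ranks $b$ first. It preserves the outcome by Lemma~\ref{lem:moves}(ii). Hence $f(P')=b$.
\end{proof}

\begin{theorem}\label{thm:classify}
Let $n\geq K$, and let $f\lps g$ respect consensus. Then there are families $\CU_{ba}$, closed under supersets and containing only sets of more than $qn-K$ voters, such that for all $b\neq a$ and all $P\in W_a(L)$,
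\[
f(P)=b\iff S_{ba}(P)\in\CU_{ba}.
\]
\end{theorem}
\begin{proof}
Lemma~\ref{lem:region} applies to each $a$, and we first exclude (D). Let everyone rank $a$ first, with last places shared as evenly as possible among the other candidates. The lead of $a$ is at least $\lfloor n/(m-1)\rfloor\geq L+2$. Under (D), voter $i$ could elect another member of $O$ while the profile stays in $W_a(L)$, contrary to consensus.

So (M) holds for every $a$. Let $\CU_{ba}$ consist of all supersets of the sets $S_{ba}(P)$ with $P\in W_a(L)$ and $f(P)=b$. The stated equivalence is then (M). For such a $P$, lifting $a$ for every voter outside $S_{ba}(P)$ leaves the outcome at $b$, again by (M). Since $f$ respects consensus, every member of $\CU_{ba}$ has more than $100m$ voters.

If all the families are empty we are done. Otherwise let $t$ be the least size of a member of any of them, attained by $S\in\CU_{ba}$. Suppose that $t\leq qn-K$. Choose a third candidate $c$. We will find a smaller set in $\CU_{bc}$.

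Apart from non-negativity, the linear program defining $q$ has $m$ constraints. It therefore has an optimal solution $x$ supported on at most $m$ ballots. We have $N_{ba}(x)=q$, and $N_{bc}(x)\leq q$ because $a$ and $c$ play the same role in the constraints. Put $\lambda=(t-99m)/q>0$, and form the following list of ballots:
\[
\begin{array}{|c|c|}
\hline
\lfloor\lambda x(R)\rfloor\text{ copies, for each }R\in\CL& R\\
\hline
50m\text{ copies}& c\,b\,a\cdots\\
\hline
50m\text{ copies}& a\,c\,b\cdots\\
\hline
50m\text{ copies}& b\,a\,c\cdots\\
\hline
\end{array}
\]
Rounding discards a total weight of less than $m$. The last three rows together give equal scores to $a,b,c$, and no more to anyone else. So $a$ and $c$ are within $m$ points of the highest score on this list. At least $\lambda q-m+100m=t$ of its ballots rank $b$ above $a$, and at most $\lambda q+50m=t-49m$ rank $b$ above $c$. Since $q\leq1$, its length is at most
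\[
\lambda+150m\leq(n-K-99m)+150m\leq n-120m^2.
\]

Assign the list to a set $T\supseteq S$ of voters, so that every member of $S$ ranks $b$ above $a$. Let $P$ and $P'$ be given by Lemma~\ref{lem:cross}. Then $S\subseteq S_{ba}(P)$, so $f(P)=b$, and therefore $f(P')=b$. Thus $S_{bc}(P')\in\CU_{bc}$. But this set has at most $t-49m+41m<t$ members, a contradiction.
\end{proof}

The threshold in Theorem~\ref{thm:classify} matches the one in Proposition~\ref{prop:override} up to a number of voters that depends only on $m$.

\begin{corollary}\label{cor:lead}
Suppose $g$ does not have a narrow top, and $f\lps g$ respects consensus. Then $f$ agrees with $g$ wherever the winner of $g$ leads by at least $2K$ points.
\end{corollary}
\begin{proof}
Suppose $P\in W_a(2K)$ and $f(P)=b\neq a$. At least $2K$ voters prefer $a$ to $b$, so Theorem~\ref{thm:classify} applies and $N_{ba}(P)>qn-K$. Give $K$ of these voters ballots that rank $b$ above $a$. Then $a$ still has a highest score, but $N_{ba}>qn=\bar qn$, which is impossible.
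\end{proof}

The next corollary shows that the Condorcet modification, which works against coalitions, fails against individuals.

\begin{corollary}\label{cor:condorcet}
For every scoring rule $g$ and all large $n$, no rule that always elects the Condorcet winner, when one exists, lies below $g$.
\end{corollary}
\begin{proof}
Such a rule respects consensus when $n>200m$. By Theorem~\ref{thm:classify} and rounding, it suffices to find a distribution at which $a$ has strictly the highest score, $b$ beats every other candidate by a strict majority, and $N_{ba}<2/3$. If $s_2>0$, spread weight $1/2+\varepsilon$ evenly over the ballots $b\,a\cdots$ and put the rest on $a\cdots b$, for a small $\varepsilon>0$. If $s_2=0$, put weights $0.4$, $0.3$ and $0.3$ on $a\,b\cdots$, $b\cdots$ and $c\,b\cdots$.
\end{proof}

So far we have described $f$ at profiles with a clear winner. Manipulation takes place in close elections, and it remains to show that $f$ cannot do appreciably better than $g^*$ there.

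\begin{lemma}\label{lem:close}
Let $n\geq K$, let $f\lps g$ respect consensus, and let $g(P)=a$. Suppose that at $P$ every ballot is cast at least $2L$ times, the third highest score is at least $3L$ below the highest, and $N_{ba}(P)\leq qn-K-2L$ for all $b\neq a$. Then $f(P)=a$.
\end{lemma}
\begin{proof}
Let $c$ be a highest-scoring candidate other than $a$, and suppose $f(P)\neq a$. We change the ballots of $2L$ voters who cast $c\cdots a$, one at a time, keeping the outcome of $f$ different from $a$.

Let $z\neq a$ be the current outcome of $f$. If $z=c$, give the next voter a ballot with $c$ directly above $a$, across a smallest gap. If $z\neq c$, give that voter a ballot $z\,a\cdots c$. In both cases $\sigma_a-\sigma_c$ rises by at least $1-\delta\geq1/2$. The score of $a$ does not fall and no score rises by more than 1, so the candidates other than $a$ and $c$ stay at least $L$ behind $a$ throughout. The new profile is therefore safe, with winner $a$ under $g$. By Lemma~\ref{lem:moves}(ii), the new ballot ranks the new outcome of $f$ at least as high as $z$, so that outcome is not $a$.

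We end at a profile of $W_a(L)$ where $f$ elects some $b\neq a$, and where $N_{ba}\leq qn-K$. This contradicts Theorem~\ref{thm:classify}.
\end{proof}

\begin{definition}
A profile is \emph{generic} if every ballot is cast at least $2K$ times, the third highest score is at least $2K$ below the highest, and none of the numbers $N_{ba}$ is within $2K$ of $qn$.
\end{definition}

The two highest scores at a generic profile may be equal.

\begin{lemma}\label{lem:generic}
All but an $O(1/n)$ fraction of situations are generic and have a clear winner. All but an $O(1/n)$ fraction of the situations where $g^*$ is manipulable are generic.
\end{lemma}
\begin{proof}
At a situation that is not generic, one of the following forms lies in a given interval of bounded length: the multiplicity of some ballot, some pairwise count $N_{yz}$, or $\sigma_a-\sigma_b$, where $a$ and $b$ are placed first and third. At a situation with no clear winner, the same is true of $\sigma_a-\sigma_c$, where $c$ is placed second. Each of these forms is independent of the total number of ballots, so $(*)$ gives the first claim.

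At a situation where $g^*$ is manipulable, $|\sigma_a-\sigma_c|\leq1$. The total, $\sigma_a-\sigma_c$, and any one of the first three forms are linearly independent. For a multiplicity or a pairwise count, this is because its coefficients take exactly two values, while those of $\sigma_a-\sigma_c$ include $1$, $-1$ and $\delta$. For $\sigma_a-\sigma_b$, evaluate the forms at the uniform distributions on all ballots, on ballots with $b$ first, and on ballots with $c$ first. By $(*)$, only $O(n^{D-3})$ of the situations where $g^*$ is manipulable fail to be generic.

Finally, let $x$ be the average of the uniform distribution and the uniform distribution on ballots with $a$ and $c$ in the top two places. Exactly $a$ and $c$ have the highest score at $x$, and no candidate is preferred to either by more than half the weight. So there are no overrides near $nx$. By Lemma~\ref{lem:count}, $g^*$ is manipulable at $\Omega(n^{D-2})$ situations.
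\end{proof}

\begin{theorem}\label{thm:least}
Let $f\lps g$ respect consensus. Every manipulation of $g^*$ that starts at a generic profile is a manipulation of $f$. In particular, $f$ is manipulable at all but an $O(1/n)$ fraction of the situations where $g^*$ is.

If $g$ does not have a narrow top, then at every generic profile $f$ and $g$ elect the same candidate and have the same manipulations.
\end{theorem}
\begin{proof}
Let $P$ be generic, so that $n\geq K$. Let $Q$ differ from $P$ in at most one ballot, and suppose that $g^*$ has no override at $Q$. We claim that $f(Q)=g(Q)$.

Put $a=g(Q)$. For each $b\neq a$ we have $N_{ba}(P)\leq qn+4m+1$. Since $P$ is generic, $N_{ba}(P)\leq qn-2K$, and so $N_{ba}(Q)\leq qn-K-2L$. At $Q$ every ballot is cast at least $2K-1$ times, and the third highest score is at least $2K-2$ below the highest. The claim follows from Lemma~\ref{lem:close}.

The first part of the theorem now follows from Proposition~\ref{prop:override} and Lemma~\ref{lem:generic}. Without a narrow top there are no overrides, so the claim applies to every such $Q$.
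\end{proof}

\begin{example}
The agreement of $f$ and $g$ need not extend to all profiles. Let $g$ be plurality, let $A,B,C$ be the first three candidates in the tie-breaking order, and let every ballot be cast equally often at $Q$, and at least twice. Obtain $f$ by changing the outcome of $g$ at $Q$ alone.

Then $f\lps g$. Indeed, any new manipulation starts at $Q$ or ends there. If it ends there and changes the manipulator's first choice, then that first choice was already winning, which is impossible. Otherwise it starts at a profile where all scores are tied and some voter has the ballot $C\,B\,A\cdots$. That voter can manipulate $g$ by voting for $B$.
\end{example}

\section{Unanimous Rules}

In this section $g$ does not have a narrow top and is not antiplurality, and $f\lps g$ is unanimous. We show that for large $n$, $f$ can fail to respect consensus only by acting as a dictatorship (Theorem~\ref{thm:gs}). For this we need a way of crossing the band in which nobody prefers $b$ to $c$.

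\begin{lemma}\label{lem:clean}
For all large $n$ the following holds. If $a,b,c$ are distinct and $S$ is a set of at most $100m$ voters, then there is a profile $P\in W_a(L)$ at which every member of $S$ casts a ballot $c\,b\cdots a$, and $f(P)\neq b$.
\end{lemma}
\begin{proof}
Write $d=\sigma_a-\sigma_c$ and $w=1-s_{m-1}$. Since $g$ is not antiplurality, $w>0$. Fix ballots $Y=c\,b\cdots a$ and $Z=a\cdots c\,b$. They contribute $-1$ and $w$ to $d$. Consider the weights
\[
\begin{array}{|c|c|}
\hline
\text{weight }1&\text{spread evenly over the ballots }a\,c\cdots\\
\hline
\text{weight }1-s_2+\varepsilon w& Y\\
\hline
\text{weight }\varepsilon& Z\\
\hline
\end{array}
\]
Here $d=0$. At $\varepsilon=0$, both $a$ and $c$ score 1, and every other candidate scores at most
\[
\frac{m-3}{m-2}s_2+(1-s_2)s_2=1-(1-s_2)^2-\frac{s_2}{m-2}<1.
\]
Fix a small $\varepsilon>0$, scale to $n$ voters, and round using only these ballots. We obtain a profile with $d=O(1)$, with $\Omega(n)$ copies of each of $Y$ and $Z$, and with all other candidates $\Omega(n)$ points behind $a$ and $c$. We will change only a bounded number of ballots. So for large $n$ we have enough voters of each type, and only $a$ and $c$ can win under $g$, even after a deviation. The members of $S$ are given the ballot $Y$ and keep it.

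Given a profile $Q$, define a sequence $Q^{-2L},\dots,Q^{2L}$ with $Q^0=Q$, in which each step switches one voter from $Z$ to $Y$ and so lowers $d$ by $1+w$. We claim that $Q$ can be chosen so that $|d(Q)|\leq2$, everyone prefers $c$ to $b$, and no $Q^k$ lies in $M(g)$.

Case one: $m\geq4$. Let $Z'$ rank $b$ last and $a$ directly above $c$, across the smaller of the first two gaps. It contributes between 0 and $w/2$ to $d$. Switch voters from $Y$ to $Z$ until $a$ wins, and then from $Z$ to $Z'$ for as long as $a$ keeps winning. At the resulting profile $Q$, candidate $a$ wins, but would lose to $c$ if $d$ fell by $w$.

For $k\leq0$, the winner at $Q^k$ is $a$. Every voter who prefers $c$ to $a$ casts $Y$ and cannot lower $d$, so $Q^k\notin M(g)$. For $k\geq1$, $d$ has fallen by at least $1+w$, so $Q^k$ is safe.

Case two: $m=3$. Since the top is not narrow, $s_2\leq1/2$. We also allow the ballot $Y'=c\,a\,b$. A voter with ballot $Y$, $Y'$ or $Z$ can move $d$ by at most $s_2$ in the direction that voter prefers. So $g$ is manipulable only if $d\in J$, where $J=[-s_2,s_2)$ if $a$ wins ties against $c$, and $J=(-s_2,s_2]$ otherwise.

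If $s_2=0$ then $J$ is empty, and we switch between $Y$ and $Z$ until $|d|\leq2$. If $s_2>0$, switch from $Z$ to $Y$ until $d<0$. Then switch from $Y$ to $Y'$, raising $d$ by $s_2$ each time, until $d$ is above $J$ for the first time. Call this profile $Q$. Then $d(Q)-3s_2$ is below $J$. Since $1+w=2-s_2\geq3s_2$, no $d(Q^k)$ lies in $J$. This proves the claim.

Let $P=Q^{-2L}$. Then $P\in W_a(L)$ and $Q^{2L}\in W_c(L)$. Suppose $f(P)=b$. Since $Z$ ranks $b$ last, Lemma~\ref{lem:moves}(i) gives $f(Q^{2L})=b$. Now lift $c$ in every ballot. Nobody ranks $b$ above $c$, so by Lemma~\ref{lem:moves}(iii) the outcome remains $b$. This contradicts unanimity.
\end{proof}

\begin{theorem}\label{thm:gs}
Suppose $g$ does not have a narrow top and is not antiplurality. For all large $n$, every unanimous rule $f\lps g$ satisfies one of the following.
\begin{enumerate}
\item[(i)] There is a voter whose first choice is elected by $f$ at every profile with a clear winner.
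\item[(ii)] The rule $f$ respects consensus. Consequently it agrees with $g$ at every generic profile, and at every profile where the winner of $g$ leads by at least $2K$ points.
\end{enumerate}
In particular, $f$ agrees with a dictatorship or with $g$ on all but an $O(1/n)$ fraction of situations.
\end{theorem}
\begin{proof}
By unanimity, Lemma~\ref{lem:region} applies to every candidate. We make two observations.

First, if (M) holds for $a$, then $f(Q)=b\neq a$ with $Q\in W_a(L)$ implies $N_{ba}(Q)>100m$. Otherwise apply Lemma~\ref{lem:clean} to $S=S_{ba}(Q)$ and any third candidate $c$. It gives $P\in W_a(L)$ with $S\subseteq S_{ba}(P)$ and $f(P)\neq b$, contrary to (M).

Second, if (D) holds for $a$, with voter $i$ and set $O$, then $O=\CC$. Unanimity gives $a\in O$. Suppose $c\notin O$, choose $b\in O\setminus\{a\}$, and apply Lemma~\ref{lem:clean} to $S=\{i\}$. At the resulting profile the favourite of $i$ in $O$ is $b$, yet $b$ is not elected, contrary to (D).

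If (M) holds for every candidate, then $f$ respects consensus by the first observation. The rest of (ii) is Theorem~\ref{thm:least} and Corollary~\ref{cor:lead}.

Otherwise (D) holds for some $a$, with some voter $i$. Take any $c\neq a$ and a third candidate $b$. Give $i$ a ballot with $b$ first. If (D) holds for $c$ with a voter $j\neq i$, also give $j$ a ballot with $c$ first. Apply Lemma~\ref{lem:cross} to these one or two voters. By the second observation $f(P)=b$, so $f(P')=b$, where $P'\in W_c(L)$ and $N_{bc}(P')\leq41m+1$. By the first observation, (M) fails for $c$. Nor can (D) hold for $c$ with a voter $j\neq i$, as $f(P')$ would then be $c$. So (D) holds for every candidate with the same voter $i$ and with $O=\CC$. This is (i).

The last sentence follows from Lemma~\ref{lem:generic}.
\end{proof}

\begin{example}
For general scoring rules, consensus in Theorem~\ref{thm:classify} cannot be replaced by unanimity and anonymity. Let $g$ be antiplurality on $A,B,C$, with ties broken in that order, and let $n\geq2$. Call $A$ or $B$ \emph{eligible} if every voter prefers it to $C$. Let $f$ elect $C$ if neither is eligible, and the eligible candidate if exactly one is. If both are, let $f$ elect $A$ unless everyone ranks $B$ first. This rule is anonymous and unanimous, and any single voter can force the outcome $C$.

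A voter can make a candidate newly eligible only if that voter prefers $C$ to it. So $f$ is manipulable only at profiles where everyone ranks $C$ last and someone ranks $B$ first. There $g$ elects $A$, and such a voter can elect $B$ by ranking $A$ last. Hence $f\lps g$.
\end{example}

\section{Conclusion}

For a fixed scoring rule $g$ on at least three candidates, with lexicographic tie-breaking and a large electorate, we have established the following.
\begin{enumerate}
\item Among the rules below $g$ that respect consensus, $g^*$ is the least manipulable, up to an $O(1/n)$ fraction of its manipulable voting situations.
\item If the first gap in the score vector is strictly the smallest, $g^*$ removes a constant fraction of the manipulable situations of $g$. Otherwise $g^*=g$.
\item In the second case, if $g$ is not antiplurality, every unanimous rule below $g$ agrees with $g$ or with a dictatorship on all but an $O(1/n)$ fraction of situations.
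\end{enumerate}

The order of Pathak and S\"onmez thus separates the scoring rules that admit a substantial reform with no new manipulable profiles from those, such as plurality and Borda, that do not. We have not determined which further improvements are possible at profiles that are not generic, or whether the third statement holds for antiplurality with four or more candidates. It would also be of interest to find the rules below instant runoff. Its winning regions are not convex, so Lemma~\ref{lem:path} does not apply to it.

\end{document}
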